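# THE PRICE OF USING EACH REWARD ONCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When $N$ logged rewards are released as $M$ disjoint totals, each reward must be spent on one group. We determine what this costs for infinite policy classes. For classes with integer primal and dual shatter exponents $d,d^*\ge2$, the worst-case minimax regret at every $M\le N$ is, up to logarithms,

$$\sqrt{\frac1N+\frac1M\min\Big\{M^{-1/d^*},\ \max\big\{M^{-1/d},\,(M/N)^{1/(d-1)}\big\}\Big\}}.$$

An outcome-blind encoder attains this rate with at least $N/M$ rows in every group. The lower bound holds for one fixed class, for binary rewards, and for encoders that choose each group after reading the earlier totals. The term in $M/N$ is caused by disjointness alone. For VC dimension $v$, the largest group size that always preserves the individual-feedback rate is $N^{\Theta(2^{-v})}$.

The converse rests on a reduction valid for every finite library: a successful protocol yields an approximate factorization of the policy weights through a few count vectors. The reduction also shows, library by library and up to logarithms, that outcome-blind selection is as hard as linear evaluation of all policies. At large sample sizes, one unbiased rowwise code matches every multistage protocol.

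## 1 INTRODUCTION

An analyst holds the contexts and actions of $N$ interactions and wants the best rule in a class of targeting policies. Another party holds the rewards and will report their sums over $M$ disjoint groups. With individual rewards, a class of finite VC dimension is learned at rate $N^{-1/2}$ (Kitagawa & Tetenov, 2018; Athey & Wager, 2021). With random groups the rate is $M^{-1/2}$, so groups of size $h=N/M$ multiply the required sample by $h$.

*How much of the factor $h$ can the best possible grouping remove?*

Anonymous (2027) introduced this protocol and studied worst-case finite libraries and policies built from fixed gates. Their encoders reproduce each policy weight exactly in expectation. This takes at least as many totals as the linear dimension of the weights, which is infinite even for thresholds on a line. Their lower bounds exclude reward-driven regrouping, and their matched rates impose no minimum group size.

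We answer the question for classes of polynomial growth, without either restriction. Let $d$ be the exponent counting policy patterns on a set of rows, and $d^*$ the exponent counting row patterns under a set of policies. Define

$$\delta^*=\min\Big\{M^{-1/d^*},\ \max\big\{M^{-1/d},\,h^{-1/(d-1)}\big\}\Big\},\qquad \psi(N,M)=\sqrt{\frac1N+\frac{\delta^*}{M}}. \tag{1}$$

The minimax rate is $\psi$, up to logarithms. Thus the best grouping replaces the factor $h$ by $1+h\delta^*$.

Here $\delta^*$ is the fraction of rows on which a policy must still be evaluated through random groups. An encoder can reduce it by merging similar rows, or by giving a key to each difference between similar policies. Under the second method one row belongs to many differences but can serve only one, which produces the exponent $1/(d-1)$. In the worst case, no protocol improves on the better of these two methods.

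For example, take $d=3$, $d^*=4$, and $N=M^{3/2}$. Random groups give regret $M^{-1/2}$, and optimal disjoint groups give $M^{-5/8}$. Overlapping groups attain $M^{-2/3}$, and individual rewards attain $M^{-3/4}$.

**Contributions.** Table 1 lists the results. The main tool is a converse for arbitrary libraries (Theorem 4.1). It turns an adaptive protocol for binary rewards into a Gaussian experiment, and then turns the ability to select one policy into linear estimates of all policies.

Table 1: Guarantees for disjoint totals. Comparisons hold up to logarithmic factors, which in the last two rows also apply to the resources.

| Object | Guarantee | Result |
|---|---|---|
| Exponents $(d,d^*)$ | Regret $\psi(N,M)$ for all $M\le N$, with or without reward-driven regrouping or a minimum size $N/M$ | Thm. 4.3 |
| VC dimension $v$ | Groups cost nothing up to size $N^{\Theta(2^{-v})}$, and can have polynomial cost beyond it | Cor. 4.4 |
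| Any finite library, all $M\le N$ | Outcome-blind selection is equivalent to linear evaluation | Thm. 5.1(a) |
| Any finite library, large $N$ | An unbiased rowwise code is optimal among multistage protocols | Thm. 5.1(b) |

The linear cost in $h$ is familiar from learning with random bags (Busa-Fekete et al., 2025; Applebaum et al., 2026). Designed bags have mainly been analyzed for additive and generalized linear models (Chen et al., 2023; Javanmard et al., 2024; Agarwal et al., 2024). Our reward means are arbitrary. Appendix E describes the earlier work on which the proofs draw.

## 2 PROBLEM SETUP

### 2.1 Encoders and regret

Rows $(x_i,a_i,y_i)$ are i.i.d., with $y_i\in[0,1]$ and known propensities $\mu(a\mid x)\ge1/W$. Write $\mu_i=\mu(a_i\mid x_i)$. The encoder and learner see all contexts, actions, and propensities. Throughout, $1\le M\le N$.

An *outcome-blind* encoder partitions the rows into at most $M$ groups using this metadata and random coins. A *multistage* encoder chooses at most $M$ disjoint groups one after another, and sees each total before choosing the next group. In both cases the learner receives the groups and their unweighted totals $S_g$. It returns a policy in the class $\Pi$, or a mixture of such policies.

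With $V(\pi)$ the population reward, regret is $\sup_{\pi\in\Pi}V(\pi)-V(\widehat\pi)$. The two minimax expected regrets satisfy $\mathfrak R^{\rm multi}_{N,M}\le\mathfrak R^{\rm blind}_{N,M}$. The worst case ranges over populations, except in Sections 4.1 and 5, where the metadata law is fixed.

### 2.2 Two growth exponents

Let $\Pi$ be a class of deterministic policies, taken countable to avoid measurability questions. Identify $\pi$ with the set of pairs $(x,\pi(x))$. For integers $d,d^*\ge2$, the class has *exponents $(d,d^*)$* if there is a constant $B\ge1$ such that, for every $u\ge1$:

- the policies induce at most $Bu^d$ subsets of any $u$ context–action pairs;
- any $u$ policies induce at most $Bu^{d^*}$ membership patterns among all pairs.

Every binary-action VC class has finite exponents. We write $\ell=\log(2N)$. Constants $c,C$ may depend on $(d,d^*,B,W)$; in Theorems 4.1 and 5.1 they are absolute.

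## 3 POLICY LEARNING WITH CODED AND RANDOM GROUPS

### 3.1 From a dictionary to an encoder

Put $\phi_\pi(i)=\mathbf 1\{\pi(x_i)=a_i\}$ and $w_i=1/(W\mu_i)\le1$. The individual-feedback estimate is

$$T_\pi=\frac WN\sum_i\phi_\pi(i)w_iy_i .$$

There are at most $BN^d$ distinct vectors $\phi_\pi$. Set $R=\lceil8\log(2BN^{d+1})\rceil$ and $m=\lfloor M/(C_0R\ell)\rfloor$, where $C_0$ is a large absolute constant.

A *dictionary* is a list of at most $m$ row sets $E$, with multipliers $\lambda_E\ge1$ and representations

$$\phi_\pi=\sum_Ec_{\pi E}\mathbf 1_E+r_\pi,\qquad \sum_{E\ni i}\frac1{\lambda_E}\le1\quad\text{for every row }i. \tag{2}$$

The coefficients $c_{\pi E}$ and the entries of $r_\pi$ lie in $\{-1,0,1\}$. The *cost* and *residual fraction* of the dictionary are

$$\mathcal V=\max_\pi\sum_E|c_{\pi E}|\Big(\lambda_E|E|+\frac{\lambda_E^2N}{m}\Big),\qquad \delta=\max_\pi\frac{\|r_\pi\|_1}{N}.$$

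**Algorithm 1** Dictionary keys with random groups for the residual

1. Route the rows independently. Row $i$ takes key $E$ with probability $\frac{w_i\mathbf 1_E(i)}{4\lambda_E}+\frac1{4m}$. It takes each key $(t,g,\xi)\in[R]\times[m]\times\{\pm1\}$ with probability $\frac1{8mR}$. Otherwise it takes a spare key.
2. If some key has fewer than $h$ rows, release one group containing all rows and return any policy. Otherwise release the total of each key, and let $S$ be the sum of these totals.
3. For each $t\in[R]$, compute
$$\widehat r_{\pi t}=4R\sum_{g=1}^m\Big(\sum_{i\text{ with key }(t,g,\cdot)}\xi_ir_\pi(i)w_i\Big)(S_{t,g,+}-S_{t,g,-}).$$
4. Return a maximizer of
$$\widetilde T_\pi=\frac WN\Big[\sum_E4\lambda_Ec_{\pi E}\Big(S_E-\frac S{4m}\Big)+\operatorname{median}_t\widehat r_{\pi t}\Big].$$

**Theorem 3.1** (Reconstruction with large groups). *Suppose $m\ge1$. Algorithm 1 releases at most $M$ totals, each over at least $h$ rows. For every fixed log and reward array, with probability at least $1-4/N$,*

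$$\max_\pi|\widetilde T_\pi-T_\pi|\le C\ell^2\Big(\frac{\sqrt{\mathcal V}}N+\sqrt{\frac\delta m}\Big).$$

*Proof idea.* The extra probability $1/(4m)$ fills small keys, and the grand total removes its bias. Random groups only have to estimate $r_\pi$, so their variance is reduced by the factor $\delta$. Appendix A.1 gives the proof. □

### 3.2 Two dictionaries

**Lemma 3.2.** *Every log admits the following dictionaries.*

*(a) One with $\mathcal V\le2N$ and $\delta\le Cm^{-1/d^*}$.*

*(b) For each integer $k\ge0$ with $C\ell\,2^{kd}\le m$, one with $\mathcal V\le C\ell^5N2^{k(d-2)}$ and $\delta\le2^{1-k}$.*

The first dictionary clusters rows. The second links successively finer nets of policies. At resolution $2^{-k}$ there are about $2^{kd}$ links, and a typical row belongs to $2^{k(d-1)}$ of them. This sharing remains affordable until $2^{k(d-1)}$ reaches $h$.

**Corollary 3.3.** *Every class with exponents $(d,d^*)$ has $\mathfrak R^{\rm blind}_{N,M}\le C\ell^6\psi(N,M)$, using groups of at least $N/M$ rows.*

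## 4 LOWER BOUNDS AND THE MATCHED RATE

### 4.1 Every protocol contains a factorization

Let $Z=(X,A)$ have a fixed law $P$ with finite support. Let $\pi_0,\dots,\pi_{K-1}$, $K\ge2$, be any library, possibly stochastic. Put

$$t_j(z)=\frac{\pi_j(a\mid x)-\pi_0(a\mid x)}{\mu(a\mid x)},\qquad b_j(z)=P(z)t_j(z),\qquad L=\log(2NK).$$

When the reward mean is $1/2+f(z)$, the contrast $V(\pi_j)-V(\pi_0)$ equals $b_j^\top f$. Also $b_0=0$ and $\|b_j\|_1\le2$.

**Theorem 4.1** (Factorization converse). *Suppose a multistage protocol with $N$ rows and $M$ totals has expected regret at most $\varepsilon$ for every Bernoulli reward law. Then there are integers $T\le CL^3$ and $M'\le CL^4M$, nonnegative integer vectors $H_1,\dots,H_{M'}$ with $\sum_g\|H_g\|_1\le TN$, and real coefficients $a_{gj}$, such that for every $j$,*

$$\Big\|b_j-\sum_ga_{gj}H_g\Big\|_2^2+\sum_g\|H_g\|_1a_{gj}^2\le CL^3(\varepsilon+1/N)^2. \tag{3}$$

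*If $NP(z)\ge1$ on the support, one can also require $\sum_gH_g(z)\le2TNP(z)$.*

*Proof overview.* A sum of Bernoulli rewards is not a linear measurement, because its law depends on the variation of the means within the group. We show that it can be simulated from the sum of the means and $O(\log M)$ randomly sampled means. The protocol can therefore be run on Gaussian rewards.

Next, place a Gaussian prior on $f$ and consider a contrast of nearly maximal variance. A protocol that selects well must notice a shift of the prior along this contrast. Under the unshifted prior, its groups must then remove, in expectation, a $c/L$ fraction of that variance. The unshifted prior is common to all contrasts, so the same random groups make progress on all the large ones. Repeating with the posterior covariance makes every variance small, and the posterior variance formula gives (3). Appendix B contains the details.

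### 4.2 Libraries with no such factorization

Call a subspace of $\mathbb R^n$ *$(M',N')$-countable* if it is spanned by at most $M'$ nonnegative integer vectors whose entries sum to at most $N'$ in all. Disjointness enters the lower bound through this limit on total mass.

**Lemma 4.2** (Random target sets). *Let $E_1,\dots,E_p\subseteq[n]$ contain each point independently with probability $\rho\le1/4$. Let $M',N'\ge1$ be integers. For a large absolute $C$, assume $\rho n\ge C$, $n\ge CM'$, and*

$$p\ge CM'\qquad\text{or}\qquad pn\rho\ge CN'\log(nM'+1).$$

*With probability at least $3/4$, every $(M',N')$-countable subspace $U$ satisfies $\max_j\operatorname{dist}(\mathbf 1_{E_j},U)^2\ge\rho n/4$.*

In the first case there are too many policies for the dimension of $U$. In the second, a subspace of that dimension may contain all the policies, but the available rows cannot form one.

### 4.3 The minimax rate

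**Theorem 4.3** (All budgets and sample sizes). *For all integers $d,d^*\ge2$ there is a binary-action class with exponents $(d,d^*)$ such that, for every $1\le M\le N$,*

$$c\,\ell^{-6}\psi(N,M)\le\mathfrak R^{\rm multi}_{N,M}\le\mathfrak R^{\rm blind}_{N,M}\le C\ell^6\psi(N,M).$$

*The upper bound holds for every class with these exponents. The lower bound uses uniform logging and Bernoulli rewards. The class can be chosen with VC dimension at most $v$ whenever*

$$\sum_{i>d}\binom{v+1}{i}(i-d)>(v+1)d^*. \tag{4}$$

A minimum group size $h$ permits at most $N/h$ totals, and our encoder respects that size. The theorem therefore also gives the rate when a minimum size is the only restriction.

Table 2 shows the regimes. At a fixed budget, additional interactions help, stop helping, help again, and then stop for good.

Table 2: Regimes for $2<d<d^*$, up to logarithms.

| Group size | Squared regret | Sample inflation |
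|---|---|---|
| $h\le M^{1/d^*}$ | $1/N$ | $1$ |
| $M^{1/d^*}\le h\le M^{(d-1)/d^*}$ | $M^{-1-1/d^*}$ | $hM^{-1/d^*}$ |
| $M^{(d-1)/d^*}\le h\le M^{(d-1)/d}$ | $M^{-1}h^{-1/(d-1)}$ | $h^{(d-2)/(d-1)}$ |
| $h\ge M^{(d-1)/d}$ | $M^{-1-1/d}$ | $hM^{-1/d}$ |

**Corollary 4.4** (VC classes). *Fix $v\ge12$. Let $\alpha_v$ be the supremum of the $\alpha$ for which every binary-action class of VC dimension at most $v$ has regret $N^{-1/2}$, up to logarithms, with groups of at least $N^\alpha$ rows. For both kinds of encoder,*

$$2^{-v-1}\le\alpha_v\le2^{-v+1}.$$

*When $M^{6/v}\le h\le M^{1-1/v}$, the worst-case inflation $N\mathfrak R_{N,M}^2$ lies between $h^{1-1/(v-4)}$ and $h^{1-1/(v-1)}$, up to logarithms.*

**Comparison with overlapping totals.** Suppose logging is uniform and a reward may enter many totals. Spend half the budget on one total for each member of a policy net of radius $O(M^{-1/d})$. Apply the random groups of Algorithm 1 to the residuals. The squared regret is then $1/N+M^{-1-1/d}$, up to logarithms. Thus $N^{1-1/(v+1)}$ overlapping totals preserve the individual-feedback rate for every class of VC dimension $v$, whereas $N^{1-\Theta(2^{-v})}$ disjoint totals can be necessary.

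**Label proportions.** The accuracy of a classifier $\pi$, relative to the zero classifier, is $\mathbb E[\pi(X)(2Y-1)]$. The upper bound estimates its unknown part with $w_i=1$, and the converse applies with $z=x$ and $t_j=2\pi_j$. Hence (1) is also the rate for proper agnostic classification from optimally designed disjoint bags.

## 5 OPTIMAL CODES FOR A GIVEN LIBRARY

Return to the fixed library and law of Section 4.1. Let $\Lambda(N,M)$ be the infimum, over outcome-blind encoders, of the root mean squared error for the worst contrast and reward law. The estimators must be affine in the totals, with coefficients that may depend on the metadata and groups.

An *unbiased code* consists of key probabilities $q_g(z)$ and coefficients $\alpha_{gj}$ with $t_j(z)=\sum_gq_g(z)\alpha_{gj}$. This is the decoding identity of Anonymous (2027). Define

$$\kappa(M)=\inf_{\text{codes with }\le M\text{ keys}}\ \max_j\ \mathbb E\sum_gq_g(Z)\alpha_{gj}^2 .$$

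Independent routing gives $\Lambda(N,M)\le\sqrt{\kappa(M)/N}$.

**Theorem 5.1** (Library-specific optimality). *(a) For every library, law, and $M\le N$,*

$$\mathfrak R^{\rm blind}_{CLN,\,CLM}\le4\Lambda(N,M)+\frac1N,\qquad \Lambda(CL^3N,CL^4M)\le CL^{3/2}\Big(\mathfrak R^{\rm blind}_{N,M}+\frac1N\Big).$$

*(b) If also $M\ge K$, $P(z)\ge1/n$ on the support, and $N\ge Kn^{3/2}$, then*

$$\sqrt{\frac{\kappa(CL^4M)}N}\le CL^3\Big(\mathfrak R^{\rm multi}_{N,M}+\frac1N\Big).$$

By (a), nonlinear decoding and the freedom to report only a winner save at most logarithmic factors. By (b), at large sample sizes the same holds for biased estimation, batch-fitted groups, and reward-driven regrouping together.

## 6 CONCLUSION

For classes of polynomial growth, the best disjoint grouping either merges similar rows or codes differences between similar policies, and leaves the remainder to random groups. Reading earlier totals does not improve the worst-case rate, and requiring large groups does not worsen it.

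The results leave logarithmic factors open and concern selectors within the class. We make no claim of computational efficiency. For VC dimension alone, the exponents are determined only within the ranges of Corollary 4.4. Whether reward-driven regrouping can give a polynomial gain for a particular library of polynomial size, outside the range of Theorem 5.1(b), remains open.

## A RECONSTRUCTION AND POLICY-SELECTION PROOFS

### A.1 Proof of Theorem 3.1

**Groups.** By (2), the dictionary keys receive total probability at most $1/2$. The keys $(t,g,\xi)$ receive $1/4$, so the routing law is valid. There are at most $m+2mR+1\le M$ keys.

Each key has probability at least $1/(8mR)$ for every row, hence expected size at least $C_0\ell h/8$. For large $C_0$, a Chernoff bound and a union bound show that all keys have at least $h$ rows except with probability $1/N$. We analyze the estimators on the original routing and add this failure probability.

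**Dictionary part.** We have $\mathbb E[4\lambda_E(S_E-S/(4m))]=\sum_{i\in E}w_iy_i$. The random part $\sum_E4\lambda_Ec_{\pi E}S_E$ is a sum of independent row contributions. Its variance is at most

$$\sum_E16\lambda_E^2|c_{\pi E}|\Big(\frac{|E|}{4\lambda_E}+\frac N{4m}\Big)\le4\mathcal V.$$

Each contribution has magnitude at most $4\sqrt{\mathcal V}$, since $m\le N$. Bernstein's inequality bounds the error by $C\ell\sqrt{\mathcal V}$ for all $BN^d$ vectors, except with probability $1/N$.

**Residual part.** Write $u_i=r_\pi(i)w_i$, and let $I_t$ be the set of rows with keys $(t,\cdot,\cdot)$. Condition on $I_1,\dots,I_R$. The variables $\widehat r_{\pi t}$ are then independent over $t$, and

$$\frac{\widehat r_{\pi t}}{4R}=\sum_{i\in I_t}u_iy_i+\sum_{\substack{i,i'\in I_t\\ i<i'}}\xi_i\xi_{i'}\mathbf 1\{g_i=g_{i'}\}(u_iy_{i'}+u_{i'}y_i).$$

The terms of the second sum are centered and orthogonal, so its variance is at most $2\|u\|_2^2\|y\|_2^2/m\le2\delta N^2/m$. By Chebyshev's inequality, each $\widehat r_{\pi t}$ is within $CRN\sqrt{\delta/m}$ of its conditional mean with probability at least $3/4$. More than half are this close except with probability $e^{-R/8}\le1/(BN^{d+1})$.

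The conditional mean $4R\sum_{i\in I_t}u_iy_i$ has expectation $u^\top y$ and at most $\delta N$ nonzero independent terms. Hoeffding's inequality puts it within $CR\sqrt{\delta N\ell}$ of $u^\top y$, for all $\pi$ and $t$, except with probability $1/N$. Since $m\le N$ and $R\le C\ell$, the median has error at most $C\ell^2N\sqrt{\delta/m}$. Summing the four failure probabilities completes the proof. □

### A.2 Proof of Lemma 3.2

We use two classical facts about set systems with the bounds of Section 2.2 (Haussler, 1995; Chazelle & Welzl, 1989; in this form, Matoušek, 1999, Chapter 5).

- **Packing.** For $0<\gamma\le1$, a family of traces on $n$ points with pairwise symmetric differences larger than $\gamma n$ has at most $C\gamma^{-d}$ members.
- **Matching.** Any even number $n$ of points can be paired so that each set separates at most $Cn^{1-1/d^*}$ pairs.

**(a)** Start with singleton clusters, each represented by its row. At level $l$ there are $\lceil N/2^l\rceil$ clusters of size at most $2^l$. Match their representatives, leaving one out if necessary. Merge matched clusters and retain one representative. Stop when at most $m$ clusters remain.

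Use these clusters with $\lambda_E=1$, and let $c_{\pi E}$ be the value of $\phi_\pi$ at the representative. Then $\mathcal V\le2N$. A row disagrees with its final representative only if, at some level, its representative was replaced across a separated pair. Therefore

$$\|r_\pi\|_1\le C\sum_{l:\,N/2^l>m}2^l(N/2^l)^{1-1/d^*}\le CNm^{-1/d^*}.$$

**(b)** Work in rounds on a set $J$ of remaining rows, initially all rows. For $0\le l\le k$, take a maximal family $\mathcal N_l$ of traces on $J$ with pairwise distances larger than $2^{-l}|J|$. Then $|\mathcal N_l|\le C_12^{ld}$, where we take $C_1\ge1$.

For $l\ge1$, give each member of $\mathcal N_l$ a parent in $\mathcal N_{l-1}$ within distance $2^{1-l}|J|$. At level zero, use the empty set as parent. The two set differences between a member and its parent are its *links*. Every trace on $J$ is a signed sum of at most two links per level, plus a residual supported on at most $2^{-k}|J|$ rows.

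The level-$l$ links have total size at most $2C_12^{l(d-1)}|J|$. By Markov's inequality, at least half the rows of $J$ belong to at most $4C_1(k+1)2^{l(d-1)}$ level-$l$ links for every $l$. Restrict the links and residuals to these rows. Give each level-$l$ link the multiplier

$$\lambda_l=4C_1(k+1)^22^{l(d-1)},$$

so that (2) holds on these rows. Remove them from $J$ and repeat.

There are $O(\ell)$ rounds, and the sizes $|J|$ sum to at most $2N$. The dictionary thus has at most $C\ell2^{kd}\le m$ sets, and $\delta\le2^{1-k}$. Using $k+1\le C\ell$, $d\ge2$, and $2^{kd}\le m$,

$$\mathcal V\le2N\sum_l2^{1-l}\lambda_l+\frac{C\ell N}m\sum_l\lambda_l^2\le C\ell^5N2^{k(d-2)}.\qquad\square$$

### A.3 Proof of Corollary 3.3

If $m<C\ell$, then $M\le C\ell^3$. Since $\delta^*\ge M^{-1/2}$, the claimed bound is then at least one for a suitable constant.

Otherwise $m\ge cM/\ell^2$. Dictionary (a) gives reconstruction error at most $C\ell^6(1/N+M^{-1-1/d^*})^{1/2}$.

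For dictionary (b), take the largest $k$ with $C\ell2^{kd}\le m$ and $2^{k(d-1)}\le h$. Then

$$\frac{2^{k(d-2)}}N\le\frac{2^{-k}}M,\qquad 2^{-k}\le C\ell^{3/2}\max\{M^{-1/d},h^{-1/(d-1)}\}.$$

The better dictionary therefore gives error at most $C\ell^6\psi$.

Symmetrization and the bound of $BN^d$ traces give $\mathbb E\sup_\pi|T_\pi-V(\pi)|\le C\sqrt{\ell/N}$. On the event of Theorem 3.1, regret is at most twice the sum of these two errors. The complementary event contributes at most $4/N$. □

## B PROOF OF THE FACTORIZATION CONVERSE

### B.1 Simulating a count

**Lemma B.1.** *Let $q\ge2$ be an integer and $\eta=1/(20q)$. There is a randomized rule with the following property for all $y_1,\dots,y_n\in[1/2-\eta,1/2+\eta]$. Given $n$, $\sum_iy_i$, and the values at $q$ independent uniform indices $I_1,\dots,I_q$, it outputs an integer. Averaged over the indices, the output law is within total variation $2^{1-q}$ of the law of a sum of independent $\mathrm{Bernoulli}(y_i)$ variables.*

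*Proof.* Let $a$ be the average of the $y_i$, and put $\tau_i=(y_i-a)/\sqrt{a(1-a)}$. Then $\sum_i\tau_i=0$ and $|\tau_i|\le\tau:=1/(4q)$.

Take expectations and norms under independent $Y_i\sim\mathrm{Bernoulli}(a)$, and put $U_i=(Y_i-a)/\sqrt{a(1-a)}$. Let $\chi_k$ be the average of $\prod_{i\in I}U_i$ over all $k$-subsets $I$. These are orthogonal functions of the count, with $\|\chi_k\|_2^2=\binom nk^{-1}\le(k/n)^k$. Conditioning $\prod_i(1+\tau_iU_i)$ on the count shows that the target law has density

$$\mathcal L=1+\sum_{k=2}^ne_k\chi_k$$

relative to $\mathrm{Bin}(n,a)$. Here $e_k$ is the $k$th elementary symmetric polynomial in the $\tau_i$.

For complex $\zeta$, we have $|\prod_i(1+\tau_i\zeta)|^2\le\exp(n\tau^2|\zeta|^2)$. Cauchy's estimate at $|\zeta|^2=k/(n\tau^2)$ gives $e_k^2\le(en\tau^2/k)^k$. Hence $\|e_k\chi_k\|_2^2\le16^{-k}$, and the terms with $k>q$ have combined norm at most $2^{-q}$.

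For the remaining terms, use Newton's formula

$$e_k=\frac1{k!}\sum_{\omega\in S_k}\operatorname{sgn}(\omega)\prod_{\text{cycles }c\text{ of }\omega}\ \sum_i\tau_i^{|c|}.$$

Permutations with a fixed point contribute zero, and we discard them. The others have at most $k/2$ cycles. In the factor for the $j$th cycle, replace the inner sum by $n\tau_{I_j}^{|c|}$. This defines an unbiased estimate $\widehat e_k$ with $|\widehat e_k|\le n^{k/2}\tau^k$. Set

$$\widehat{\mathcal L}=1+\sum_{k=2}^{\min(q,n)}\widehat e_k\chi_k.$$

Hypercontractivity states that a degree-$k$ polynomial $F$ in independent $\mathrm{Bernoulli}(a)$ variables, $a\in[1/4,3/4]$, satisfies $\|F\|_q\le(2\sqrt q)^k\|F\|_2$ (O'Donnell, 2014, Chapter 10). For every choice of indices, it follows that

$$\|\widehat{\mathcal L}-1\|_q\le\sum_{k\ge2}(2q\tau)^k=\tfrac12 .$$

The negative part thus has $\mathbb E\widehat{\mathcal L}_-\le\mathbb E|\widehat{\mathcal L}-1|^q\le2^{-q}$, while $\mathbb E\widehat{\mathcal L}=1$.

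Draw the output from the density proportional to $\widehat{\mathcal L}_+$. This density is within $2\cdot2^{-q}$ of $\widehat{\mathcal L}$ in $L^1$. After averaging over the indices, it is within $3\cdot2^{-q}$ of $\mathcal L$. Total variation is half the $L^1$ distance. □

### B.2 Running the protocol on Gaussian rewards

Assume $\varepsilon\le1$ and put $\bar\varepsilon=\varepsilon+1/N$. By sampling from its output mixture, we may assume that the protocol returns an index $\widehat k$.

Choose an absolute $C_1$ such that $K$ centered Gaussians of variance at most one all have magnitude at most $C_1\sqrt L$ with probability at least $0.99$. Set

$$q=\lceil\log_2(200M)\rceil,\qquad\eta=\frac1{20q},\qquad\beta=(400+8C_1)\sqrt L,\qquad\sigma=\frac{c\eta}{\sqrt L}.$$

Take the absolute constant $c$ so small that every Gaussian $G$ with $|\mathbb EG|\le\beta\sigma$ and variance at most $\sigma^2$ satisfies

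$$\mathbb P(|G|>\eta/2)\le\frac1{1000NK},\qquad\mathbb E(|G|-\eta/2)_+\le\frac1{1000NK}. \tag{5}$$

Note that $\sigma^{-2}\le CL^3$.

In the *Gaussian experiment*, the rewards are $y_i=1/2+f(z_i)+\sigma\gamma_i$, with independent standard normal $\gamma_i$. Whenever the original protocol requests a group, draw $q$ indices from it. Release the sampled rows as singletons and the other rows as one total. Pass the output of Lemma B.1 to the protocol, or zero if the inputs are outside the range of the rule. This uses at most $(q+1)M$ disjoint groups.

Suppose $\|f\|_\infty\le\eta/2$. By (5), $\max_i|\sigma\gamma_i|\le\eta/2$ except with probability $0.001$. On this event, fix the $y_i$. Each requested group consists of unused rows, so the simulated totals can be coupled one at a time with totals of independent $\mathrm{Bernoulli}(y_i)$ rewards. The coupling fails with probability at most $M2^{1-q}\le0.01$.

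Conditional on the event, the $\gamma_i$ remain independent and centered. Averaging over them makes the Bernoulli rewards independent with means exactly $1/2+f(z_i)$. By Markov's inequality, the Gaussian experiment returns a $100\varepsilon$-optimal index with probability at least $0.97$.

Let $\mathcal S$ be the set of positive semidefinite matrices with diagonal entries at most $\sigma^2$. Draw $f\sim N(u,\Sigma)$, where $\Sigma\in\mathcal S$ and $\|u\|_\infty\le\beta\sigma$, and let $\bar f$ be its clipping to $[-\eta/2,\eta/2]$. By (5), $f=\bar f$ on all sampled rows except with probability $0.001$. By (5), $\|b_k\|_1\le2$, and Markov's inequality, $\max_k|b_k^\top(f-\bar f)|\le1/N$ except with probability $0.002$. Coupling the runs on $f$ and $\bar f$ gives

$$\mathbb P\Big(b_{\widehat k}^\top f\ge\max_kb_k^\top f-100\bar\varepsilon\Big)\ge0.96. \tag{6}$$

### B.3 One run reduces every large variance

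The *design* of a run is the matrix $H$ whose row $H_g$ counts the types $z$ in the $g$th nonempty released group. Define

$$\Gamma=H\Sigma H^\top+\sigma^2\operatorname{diag}(\|H_g\|_1),\qquad\Sigma^H=\Sigma-\Sigma H^\top\Gamma^{-1}H\Sigma .$$

This is the Gaussian covariance update, so $0\preceq\Sigma^H\preceq\Sigma$. Let $\mathbb P_u$ be the law of the metadata, coins, and totals under the prior $N(u,\Sigma)$.

**Lemma B.2.** *Let $\Sigma\in\mathcal S$ and $s_j^2=b_j^\top\Sigma b_j$. Suppose $s\ge\max\{\bar\varepsilon,\max_ks_k\}$. Every $j$ with $s_j>s/2$ satisfies*

$$\mathbb E_0\,b_j^\top\Sigma^Hb_j\le(1-0.8/\beta^2)s_j^2 .$$

*Proof.* Take $u=\beta\Sigma b_j/s_j$. Cauchy–Schwarz gives $\|u\|_\infty\le\beta\sigma$. Since $b_0=0$, the numbers $b_k^\top u$ span an interval of length greater than $\beta s/2$.

For $g\sim N(0,\Sigma)$, we have $\max_k|b_k^\top g|\le C_1s\sqrt L$ with probability at least $0.99$. Moreover, $100\bar\varepsilon+2C_1s\sqrt L\le\beta s/4$. By (6), $b_{\widehat k}^\top u$ lies above the midpoint of the interval with probability at least $0.95$ under $\mathbb P_u$. It lies below the midpoint with probability at least $0.95$ under $\mathbb P_{-u}$.

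One of these two laws is therefore at total variation distance at least $0.45$ from $\mathbb P_0$. For that sign, Pinsker's inequality gives $D_{\rm KL}(\mathbb P_0\|\mathbb P_{\pm u})\ge0.4$.

To compute the divergence, condition on the metadata and coins, whose law does not depend on the prior. Each group is a function of the earlier totals. The posterior of $f$ is thus the Gaussian posterior for the groups realized so far, exactly as if they had been fixed in advance.

Let $\Gamma=QQ^\top$ be the lower triangular Cholesky factorization. Given the past, the $g$th total is Gaussian with variance $Q_{gg}^2$ under both priors. Its standardized mean difference is $\pm(Q^{-1}Hu)_g$, which depends only on the first $g$ groups. The chain rule yields

$$D_{\rm KL}(\mathbb P_0\|\mathbb P_{\pm u})=\tfrac12\mathbb E_0\,u^\top H^\top\Gamma^{-1}Hu=\frac{\beta^2}2\,\mathbb E_0\Big[1-\frac{b_j^\top\Sigma^Hb_j}{s_j^2}\Big].$$

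Comparing this identity with the lower bound $0.4$ proves the lemma. □

### B.4 Iteration and proof of Theorem 4.1

Start from any $\Sigma_0\in\mathcal S$. At step $t$, draw the design of a fresh run under the prior $N(0,\Sigma_{t-1})$, and let $\Sigma_t$ be the resulting covariance update. Put

$$T_0=\lceil1.25\beta^2\log(32KN^3)\rceil,\qquad T=T_0\lceil\log_2(4N)\rceil\le CL^3.$$

We claim that

$$\mathbb P\Big(\max_jb_j^\top\Sigma_Tb_j>\bar\varepsilon^2\Big)\le\frac1{4N^2}. \tag{7}$$

Suppose all current standard deviations $s_j$ are at most $s$, where $s\ge\bar\varepsilon$. Consider the potential $\sum_js_j^2\mathbf 1\{s_j>s/2\}$. Variances never increase, so Lemma B.2 contracts its conditional expectation by $1-0.8/\beta^2$ at each step.

The potential starts at no more than $Ks^2$, and it is either zero or larger than $s^2/4$. After $T_0$ steps it is zero except with probability $1/(8N^3)$. Initially $s_j\le\sigma\|b_j\|_1\le2$. Apply this argument to $s=2,1,1/2,\dots$ while $s\ge\bar\varepsilon$. There are at most $\log_2(4N)\le2N$ such values, which proves (7).

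Stack the $T$ designs into one matrix $H$. It has at most $T(q+1)M\le CL^4M$ rows and total mass at most $TN$. Successive Gaussian updates equal the update for the stacked matrix. Posterior variance is the error of the best linear predictor, so

$$b_j^\top\Sigma_Tb_j=\min_a\Big\{(b_j-H^\top a)^\top\Sigma_0(b_j-H^\top a)+\sigma^2\sum_g\|H_g\|_1a_g^2\Big\}. \tag{8}$$

Take $\Sigma_0=\sigma^2I$ and any realization outside the event in (7). Dividing by $\sigma^2$ gives (3).

Finally, the number of rows of type $z$ in the $T$ runs is $\mathrm{Bin}(TN,P(z))$. If $NP(z)\ge1$ on the support, there are at most $N$ types. All counts are then at most $2TNP(z)$ except with probability $Ne^{-T/3}\le1/4$. Some realization satisfies both requirements. □

## C THE HARD POLICY CLASS

### C.1 Proof of Lemma 4.2

Let $\Xi$ have columns $\xi_j=\mathbf 1_{E_j}-\rho\mathbf 1$. Its squared Frobenius norm has mean at least $3pn\rho/4$ and variance at most $pn\rho$. Hence $\|\Xi\|_F^2\ge pn\rho/2$ with probability at least $7/8$.

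For a countable subspace $U$, let $\mathsf P$ be the orthogonal projection onto $U+\mathbb R\mathbf 1$. Its rank is at most $2M'$, and

$$\sum_j\operatorname{dist}(\mathbf 1_{E_j},U)^2\ge\|\Xi\|_F^2-\|\mathsf P\Xi\|_F^2.$$

It suffices to prove that $\|\mathsf P\Xi\|_F^2\le pn\rho/4$ for all such $U$, with probability at least $7/8$.

**First case.** Cauchy–Schwarz gives $\|\mathsf P\Xi\|_F^2\le\sqrt{2M'}\,\|\Xi^\top\Xi\|_F$. Separating diagonal and off-diagonal entries,

$$\mathbb E\|\Xi^\top\Xi\|_F^2\le2p(n\rho)^2+p^2n\rho^2=(pn\rho)^2\Big(\frac2p+\frac1n\Big).$$

Markov's inequality and $p,n\ge CM'$ give the claim.

**Second case.** Fix $U$. The function $F=\|\mathsf P\Xi\|_F$ is convex and $1$-Lipschitz in $pn$ independent variables with values in $[0,1]$. Such functions satisfy $\mathbb P(F>\mathbb EF+t)\le e^{-t^2/2}$ (Boucheron et al., 2013, Theorem 6.10). Here $\mathbb EF\le\sqrt{2M'p\rho}\le\sqrt{pn\rho}/4$, so

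$$\mathbb P(F^2>pn\rho/4)\le e^{-pn\rho/32}.$$

There are at most $(nM'+1)^{N'}$ nonnegative integer $M'\times n$ matrices of total mass at most $N'$. A union bound completes the proof. □

### C.2 Growth of a sparse random class

**Lemma C.1.** *Suppose $\rho\le1/4$, $p\le\rho^{-d}$, and $n\le\rho^{-d^*}$. Except with probability $5\rho$, the random sets have at most $B_1u^d$ traces on any $u$ points, and any $u$ of them have at most $B_1u^{d^*}$ membership patterns. Here $B_1$ depends only on $(d,d^*)$. Under (4), the same event gives VC dimension at most $v$, even after adding the empty set.*

*Proof.* Fix $u$ points. If $u\ge1/\rho$, there are at most $p\le u^d$ traces. Suppose $u<1/\rho$. At most $(2u)^d$ traces have size at most $d$.

The number of sets containing more than $d$ of the points is binomial with mean at most $p(u\rho)^{d+1}\le u^{d+1}\rho$. With $B_0=\max\{8,d+1,d^*+1\}$, the probability that it reaches $B_0u^d$ is at most

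$$(eu\rho/B_0)^{B_0u^d}\le\exp\big\{-B_0u^2\big(1+\log\tfrac1{u\rho}\big)\big\}\le\rho^{B_0u}.$$

The last step uses that $u(1+\log\frac1{u\rho})$ increases on $[1,1/\rho]$. There are at most $\rho^{-d^*u}$ choices of points. Summing over $u$ gives failure probability at most $2\rho$. Transposing the incidence matrix proves the dual bound with the same failure probability.

If $v+1$ points are shattered, then each subset $I$ with $|I|>d$ is contained in a different one of the random sets. The probability of such a configuration is at most

$$n^{v+1}\prod_{|I|>d}p\rho^{|I|}\le\rho^{\sum_{i>d}\binom{v+1}i(i-d)-(v+1)d^*}.$$

Under (4), the exponent is a positive integer. □

### C.3 Proof of Theorem 4.3

Let $N_0$ be a large constant depending on $(d,d^*)$. For each $N\ge N_0$ and $M\le N$, set

$$n=\lceil\ell^5M\rceil,\qquad\rho=\delta^*/\ell^3,\qquad p=\lfloor\rho^{-d}\rfloor,\qquad K=p+1.$$

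Since $\delta^*\ge M^{-1/2}$, we have $L\le C\ell$ and $\rho n\ge\ell^2$. Take integers $M'=O(\ell^4M)$ and $N'=O(\ell^3N)$ that bound the number and total mass of the vectors in Theorem 4.1.

The inequality $\delta^*\le M^{-1/d^*}$ gives $\rho^{-d^*}\ge\ell^6M\ge n$. By (1), one of two further cases holds.

- If $\delta^*\le M^{-1/d}$, then $p\ge\ell^6M/2$.
- If $\delta^*\le h^{-1/(d-1)}$, then $pn\rho\ge\ell^8N/2$.

For large $N_0$, Lemmas 4.2 and C.1 therefore apply, and their conclusions hold together with positive probability. Fix a successful choice of sets. It defines a *block* of $n$ contexts, where $\pi_j$ takes action 1 exactly on $E_j$.

Let the context space be the disjoint union of these blocks over $(N,M)$. Extend each policy by action 0 outside its block, and add the policy $\pi_0\equiv0$. Pattern counts add across blocks, apart from one zero pattern. Passing from contexts to context–action pairs at most doubles them. The union thus has exponents $(d,d^*)$. A shattered set must lie in one block, so the VC bound is also preserved.

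Now fix $(N,M)$ with $N\ge N_0$, and take uniform contexts on its block and uniform logging. Policies from other blocks coincide with $\pi_0$ on this population, and $b_j(x,1)=\mathbf 1_{E_j}(x)/n$.

Consider a multistage protocol with worst-case regret $\varepsilon$. Apply Theorem 4.1 and keep only the coordinates $(x,1)$. The restricted count vectors span an $(M',N')$-countable subspace, so Lemma 4.2 gives

$$C\ell^3(\varepsilon+1/N)^2\ge\frac{\rho}{4n}\ge\frac{c\,\delta^*}{\ell^8M}. \tag{9}$$

We also have $\varepsilon\ge c/\sqrt N$ for every $N$. To see this, put all mass on a context where two policies disagree. Give action 0 mean $1/2$ and action 1 mean $1/2\pm1/(8\sqrt N)$. The two full logs have relative entropy at most $1/4$, and the two-point testing bound applies.

This absorbs the term $1/N$ in (9), and it covers $N<N_0$. Together the two bounds give $\varepsilon\ge c\ell^{-6}\psi$. Corollary 3.3 supplies the upper bound. □

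### C.4 Proof of Corollary 4.4

A class of VC dimension at most $v$ has dual VC dimension at most $2^{v+1}-1$ (Assouad, 1983). By the Sauer–Shelah lemma, it has exponents $(v,2^{v+1}-1)$. If $h\le N^{2^{-v-1}}$, then $hM^{-1/d^*}\le1$, which gives the lower bound on $\alpha_v$. If $h\le M^{1-1/v}$, then $\delta^*\le h^{-1/(v-1)}$, which gives the upper bound on inflation.

For the upper bound on $\alpha_v$, take $d=3$ and $d^*=2^{v-1}$. The left side of (4) is at least $2^v(v-5)$, which exceeds $(v+1)2^{v-1}$ for $v\ge12$. If $h=N^\alpha$ with $\alpha>2^{-v+1}$, then $h\delta^*\ge\min\{hM^{-1/d^*},h^{1/2}\}$ is a positive power of $N$.

Finally, take $d=v-3$ and $d^*=\lceil v^2/6\rceil$. The left side of (4) is $\binom{v+1}3+2\binom{v+1}2+3(v+1)+4$, so the condition holds. When $h\ge M^{6/v}$, we have $M^{-1/d^*}\ge h^{-1/(v-4)}$. Hence $\delta^*\ge h^{-1/(v-4)}$. □

## D PROOF OF THEOREM 5.1

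**(a)** Run a linear scheme on $\lceil8\log(KN)\rceil$ independent batches, and take the median estimate of each contrast. Each estimate is within twice its root mean squared error with probability at least $3/4$. All medians are therefore within twice the worst such error except with probability $1/N$. Selecting the largest proves the first inequality.

For the second, apply Appendix B to an outcome-blind protocol with regret $\varepsilon$. Its design law, including the sampled singletons, does not depend on the prior. The stacked design $H$ thus comes from one outcome-blind encoder with $TN$ rows and at most $CL^4M$ totals, whatever $\Sigma_0$ is.

Fix $j$. For a rule $a=a(H)$, let $\mathcal F(a,\Sigma_0)$ be the expectation of the expression minimized in (8). Variances are at most four, so (7) gives

$$\inf_a\mathcal F(a,\Sigma_0)\le\bar\varepsilon^2+N^{-2}\le2\bar\varepsilon^2\qquad\text{for every }\Sigma_0\in\mathcal S.$$

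There are finitely many designs. The function $\mathcal F$ is continuous, convex in $a$, and affine on the compact convex set $\mathcal S$. The minimax theorem supplies one rule with $\mathcal F(a,\Sigma_0)\le3\bar\varepsilon^2$ throughout $\mathcal S$.

Use the estimator $\sum_ga_g(S_g-\|H_g\|_1/2)$. For rewards in $[0,1]$ with mean $1/2+f$, its conditional mean is $a^\top Hf$ and its conditional variance is at most $\frac14\sum_g\|H_g\|_1a_g^2$. Since $4\sigma^2ff^\top\in\mathcal S$, its mean squared error is at most

$$\frac{\mathcal F(a,4\sigma^2ff^\top)}{4\sigma^2}\le CL^3\bar\varepsilon^2.$$

**(b)** Apply Theorem 4.1, including its last assertion, and let $\gamma^2$ be the right side of (3). Put $r_j=(b_j-\sum_ga_{gj}H_g)/P$. The support has at most $n$ points, so $\|r_j\|_\infty\le n\gamma$ and $\mathbb E|r_j(Z)|\le\sqrt n\gamma$. Define three kinds of keys.

- Key $g$ has probability $H_g(z)/(4TNP(z))$ and coefficient $4TNa_{gj}$ for contrast $j$.
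- Key $(k,\pm)$ has probability $(\pm r_k(z))_+/(2Kn\gamma)$. Its coefficient is $\pm2Kn\gamma$ for contrast $k$, and zero for the others.
- A spare key takes the remaining probability and has zero coefficients.

Each of the first two kinds has total probability at most $1/2$. The code is exactly unbiased and has at most $M'+2K+1\le CL^4M$ keys. Its second moment for each contrast is at most

$$4TN\gamma^2+2Kn^{3/2}\gamma^2\le CL^6N(\varepsilon+1/N)^2.\qquad\square$$

## E RELATED WORK AND SOURCES OF THE ARGUMENTS

**Aggregate feedback.** Anonymous (2027) is the closest work. The protocol and the placement of policy weights in routing probabilities come from that paper. So do three ingredients of our converse: a Gaussian nuisance prior, a union bound over groupings, and the coefficient bound for the count expansion. The expansion itself is classical (Roos, 2001). Their comparison with a binomial count needs the within-group variation to be polynomially small. Lemma B.1 samples the correction terms instead and tolerates variation of order $1/\log M$.

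The multistage model covers reward-driven schemes such as PriorBoost (Javanmard et al., 2024). Lee et al. (2026) study a different design problem, in which a categorical label is added to a release to reduce ambiguity in off-policy evaluation.

**Upper bounds.** The rates $M^{-1/2-1/(2d)}$ and $M^{-1/2-1/(2d^*)}$ are familiar from discrepancy and $\varepsilon$-approximations (Matoušek et al., 1993; Matoušek, 1999), which also supply our packing and matching tools. Muthukrishnan & Nikolov (2012) use a related decomposition to control how many queries contain a point in private range counting. Estimating a coarse approximation accurately and sampling the residual is standard in parametric integration (Heinrich & Sindambiwe, 1999). Our residual estimator is CountSketch (Charikar et al., 2002).

**Converses.** Hiding a shift in Gaussian noise is a standard lower-bound device for linear measurements (Price & Woodruff, 2011). The counting step in Lemma 4.2 is in the spirit of Gluskin (1981). Near-optimality of affine estimators for one functional in a fixed experiment is a classical theme (Donoho, 1994), and arXiv:2612.27533 proves such a comparison for a scalar query through a fixed finite-alphabet channel. Edmonds et al. (2020) prove optimality of factorization mechanisms under noninteractive local privacy. Theorem 5.1 starts from a guarantee for selection alone and preserves the number of totals up to logarithms. The quantity $\kappa(M)$ is a worst-coordinate variant of the dual quantization problem of Pagès & Wilbertz (2012).
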